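\documentclass[aps,pre,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\kl}[2]{D_\mathrm{KL}\left(#1\mathrel\Vert#2\right)}
\newcommand{\prob}{\mathbb P}
\newcommand{\expect}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{The Past Hypothesis in an infinite Universe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does an absolutely continuous initial condition suffice for an arrow of time? For finite systems driven by the baker's map, Ebtekar proved that it does: the macroscopic dynamics become Markovian. We determine how far this extends to infinite partitioned cellular automata with finite macroscopic alphabets, assuming that the initial condition is homogeneous in space and absolutely continuous on every finite region. On any Cayley graph, we find the exact worst case, over reversible rules and finite local memories, for a cell's long-run KL divergence per step from its Markovian law. It equals the graph's Cheeger constant, with edges weighted by bandwidth. On amenable Cayley graphs, such as Euclidean lattices, Markovian behavior emerges in every finite window, in a time-averaged sense; the averaging cannot be dropped. On every nonamenable geometry, after adding a finite component to the automaton, any initial condition can be replaced by a locally absolutely continuous one with the same observable behavior. In particular, the second law of thermodynamics can fail forever. The same construction realizes every rational doubly stochastic automaton on such a geometry by a reversible one with finitely many states per cell.
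\end{abstract}

\maketitle

\section{Introduction}

A reversible law of motion cannot single out a direction of time. The direction has to come from a \textbf{Past Hypothesis}, that is, an assumption on the distribution of the initial state \cite{albert}. The weaker this assumption is, the more it explains. We therefore want to know how weak it can be made.

Ebtekar \cite{ebtekar} gives a model in which this question has a precise meaning. Space is divided into cells, which exchange macroscopic symbols along tracks. Each cell also holds an infinite sequence of microscopic digits, or \textbf{dice}. A baker's map exposes one new die per time step, and a deterministic rule uses it to update the cell. If the dice start out uniform and independent of everything else, the macroscopic variables form a \textbf{stochastic partitioned cellular automaton (SPCA)}. Its transitions are local and Markovian in the forward direction, and they obey generalizations of the second law of thermodynamics.

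Exact uniformity is a lot to assume. For a single cell, and hence for any finite collection of cells, \cite[Thm 4]{ebtekar} weakens it to absolute continuity: whatever the initial density, the process approaches a Markov chain at late times. This article asks what survives of that theorem when there are infinitely many cells.

\subsection{Absolute Continuity at Infinite Volume}

The hypothesis cannot be transferred word for word. On an infinite lattice, the uniform product measure is ergodic under translations. The only translation-invariant distribution with a density relative to it is that measure itself, which describes a Universe born at heat death.

The natural substitute is to require a density on each finite region. We call this the \textbf{Local Past Hypothesis}. It allows for homogeneous states of low entropy, and it still forces a region's late dice to look fair when examined on their own. However, it does not prevent distant cells from knowing those dice. If such knowledge arrives in time, a cell can learn the outcome of a roll before making it. We measure the resulting departure from the Markovian law by a conditional KL divergence, which we call the \textbf{anomaly}.

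\subsection{Information from Infinity}

Advance knowledge has to enter a region through its boundary, whereas dice are rolled throughout its volume. This suggests looking at the \textbf{Cheeger constant} $h$: the infimum, over finite regions, of the number of bits that can enter per step, divided by the number of cells. Geometries in which the boundary can be made negligible are called \textbf{amenable}. Euclidean lattices are amenable, whereas the trivalent tree and hyperbolic lattices are not.

Our main result is that $h$ gives the exact answer. Fix a Cayley graph, and finite alphabets for the tracks that move between cells. Then,
\begin{equation}
\label{eq:main}
\sup\,(\text{long-run anomaly of one cell, per step}) = h,
\end{equation}
where the supremum is over finite local memories and dice, reversible rules, and homogeneous initial conditions satisfying the Local Past Hypothesis.

The upper bound is an entropy balance. On amenable Cayley graphs, it yields an infinite-volume version of Ebtekar's theorem, valid on average over time. The lower bound is harder, because homogeneity appears to leave no room for a net inflow: along each track, every cell sends as much as it receives. We overcome this by mixing the information algebraically, so that no individual bit has a destination.

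A second construction shows that, on nonamenable geometries, the Local Past Hypothesis has very little predictive content. After a finite component is added to the automaton, \emph{any} initial condition can be disguised as one whose dice are exactly fair. If the misbehavior is scheduled to begin late, the disguise costs arbitrarily little negentropy per cell.

\subsection{Article Outline}

\Cref{sec:related} discusses earlier work, and \Cref{sec:prelim} fixes notation. \Cref{sec:local} defines the anomaly, proves the upper bound in \Cref{eq:main}, and treats the amenable case. \Cref{sec:conspiracy} presents the matching lower bound and the disguise. \Cref{sec:apps} applies these ideas to heat death and to finite-state models, and \Cref{sec:conclusions} lists some remaining questions. The longest proof is deferred to \Cref{sec:appendix}.

\section{Related Works}
\label{sec:related}

\subsection{Literature on Dynamical Systems}

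Our model is that of Ebtekar \cite{ebtekar}, which extends the multibaker chain of Gaspard \cite{gaspard}. Ebtekar and Hutter \cite{ebtekarhutter} develop it further, into causal multibaker maps with configurable interactions. We know of no earlier analysis of these models under a merely local continuity assumption on an infinite geometry.

Local absolute continuity is familiar from the study of coupled map lattices. Bricmont and Kupiainen \cite{bricmont} use it to define infinite-dimensional SRB measures, and work with a smaller class of regular initial measures when proving convergence. J\"arvenp\"a\"a and J\"arvenp\"a\"a \cite{jarvenpaa} show that local absolute continuity alone does not determine a unique invariant measure, even at weak coupling. Thus, the possibility of trouble from distant cells is already known. Those lattices are Euclidean, and their cells exchange real numbers. Our cells exchange finitely many bits, which makes the trouble a measurable quantity that depends on the geometry.

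Comparing a volume term of relative entropy against a boundary term is a classical technique, going back at least to Holley \cite{holley}. Marcovici and Taati \cite{marcovici} recently used it to prove rapid convergence for positive-rate probabilistic automata with a stationary Bernoulli measure. These works assume independent noise. We use the same kind of comparison to decide whether the noise becomes independent.

\subsection{Literature on Amenability and Coding}

Ornstein and Weiss \cite{ornstein} discovered that a local linear map on a free group can turn one fair bit per site into two. Bowen \cite{bowen} proved that, over any nonamenable group, all nontrivial Bernoulli shifts are measurable factors of one another. The closest precedent for our \Cref{thm:generator} is due to Bartholdi \cite{bartholdi}. On every nonamenable group, he constructs a finite-range linear map whose transpose turns $n-1$ fair symbols per site into $n$. Iterating it gives an irreversible source of noise. We need a source that is reversible, runs on prescribed tracks, and forgets its initial state at a quantified rate. Our construction differs from his, but shares the idea of finding many variables that occur in only one equation. That idea also underlies expander codes \cite{sipser}.

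Our lower bound adapts the random linear network coding of Ho et al.\ \cite{ho} to an infinite network without a designated source. The Cheeger constant also appears in the entropy inequalities of Cs\'oka, Harangi, and Vir\'ag \cite{csoka}. Those compare the entropies of vertices and edges in a static factor-of-i.i.d.\ process. To our knowledge, the dynamical identity in \Cref{eq:main} is new.

\section{Technical Preliminaries}
\label{sec:prelim}

\subsection{Notational Conventions}

We write $\mathbb N:=\{1,2,\ldots\}$ and $a_+:=\max(a,0)$. Logarithms are in base $2$, and $\mathbb F_q$ is the field with $q$ elements. Subscripts denote restriction; for instance, $Z_{\le N,F}$ collects the $Z_{t,x}$ with $t\le N$ and $x\in F$. A family of random variables with values in a finite set is \textbf{fair} if its members are independent and uniform.

For finite-valued $X,Y$, and a distribution $Q$ that is a function of $Y$, let
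\[\kl{X\mid Y}{Q}:=\expect\,\kl{\prob_{X\mid Y}}{Q}.\]
Besides the chain rule and Pinsker's inequality, we use two standard consequences of convexity \cite{cover}:
\begin{itemize}
\item[(D1)] Conditioning on additional variables cannot decrease this quantity.
\item[(D2)] Sending $X$ and $Q$ through the same map, which may depend on $Y$, cannot increase it.
\end{itemize}
We also use the fact that linearly independent linear forms in fair $\mathbb F_q$-valued variables are themselves fair.

\subsection{The Cheeger Constant}

Following \cite{ebtekar}, a \textbf{geometry} $(\cX,\cT)$ consists of a set of \textbf{cells} $\cX$, which we take to be countable, and a finite set $\cT$ of bijections of $\cX$ that includes $\id$. The elements of $\cT$ are \textbf{tracks}, and those other than $\id$ are \textbf{moving}. A \textbf{region} is a finite nonempty set of cells. Each track acts on the spacetime $\mathbb Z\times\cX$ by $\hat\tau(t,x):=(t+1,\tau(x))$.

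A distribution is \textbf{homogeneous} if it is invariant under all bijections of $\cX$ that commute with the tracks. In a \textbf{Cayley geometry}, $\cX$ is a group and the tracks are right multiplications by the members of a generating set. There, homogeneity means invariance under left multiplication.

\begin{definition}
Given weights $c_\tau\ge 0$, the \textbf{boundary} of a region $F$ and the \textbf{Cheeger constant} are
\[\partial_cF:=\sum_{\tau\in\cT}c_\tau\,|F\setminus\tau(F)|,
\qquad h(c):=\inf_F\frac{\partial_cF}{|F|}.\]
The geometry is \textbf{amenable} if $h(\mathbf 1)=0$, where $\mathbf 1$ gives every track weight one.
\end{definition}

The same constant controls functions on space, and sets in spacetime.

\begin{lemma}
\label{lem:coarea}
For every finitely supported $g:\cX\rightarrow[0,\infty)$, and every finite $W\subset\mathbb Z\times\cX$,
\begin{align}
\label{eq:coarea}
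\sum_\tau c_\tau\sum_x\left(g(x)-g(\tau^{-1}(x))\right)_+&\ge h(c)\sum_xg(x),
\\\label{eq:spacetime}
\sum_\tau c_\tau\,|W\setminus\hat\tau(W)|&\ge h(c)\,|W|.
\end{align}
\end{lemma}

\begin{proof}
The left-hand side of \Cref{eq:coarea} equals $\int_0^\infty\partial_c\{g>a\}\,da$, which is at least $h(c)\int_0^\infty|\{g>a\}|\,da$. For \Cref{eq:spacetime}, let $g(x)$ count the points of $W$ at cell $x$. Since $\hat\tau(W)$ has $g(\tau^{-1}(x))$ points there, $W\setminus\hat\tau(W)$ has at least $(g(x)-g(\tau^{-1}(x)))_+$. Now apply \Cref{eq:coarea}.
\end{proof}

\section{The Local Past Hypothesis}
\label{sec:local}

\subsection{Core Definitions}

Give each track a finite alphabet $\cS_\tau$, so that a cell's macrostate lies in $\cS:=\prod_\tau\cS_\tau$. The identity track serves as local memory. We write $\partial F$ and $h$ for the boundary and Cheeger constant with weights $c_\tau=\log|\cS_\tau|$. Note that neither depends on $\cS_\id$.

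Let $\cR$ be a set of $m<\infty$ die faces, with uniform distribution $\Gamma$. A \textbf{rule} is a map $T$ from $\cS\times\cR$ to itself; it is \textbf{reversible} if it is bijective. Its first component $f:\cS\times\cR\rightarrow\cS$ determines the \textbf{transition matrix}
\[p(s,s'):=\Gamma(\{r:\,f(s,r)=s'\}).\]

In the deterministic presentation of \cite{ebtekar}, each cell stores a bi-infinite sequence of dice. At each step the sequence is shifted, and $T$ acts on the macrostate and the central die. A used die is never read again. Thus, the forward macroscopic history depends only on the initial macrostate $C_0$, and on the dice $Z=(Z_{t,x})_{(t,x)\in\mathbb N\times\cX}$ that are initially stored at positive positions. We refer to the joint distribution of $(C_0,Z)$ as the \textbf{initial condition}; the remaining dice may be taken to be fair and independent of these. For $t\in\mathbb N$, the history is generated by a translation step and an evolution step:
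\begin{equation}
\label{eq:dynamics}
C_{t-\frac12,\tau(x),\tau}=C_{t-1,x,\tau},
\qquad C_{t,x}=f(C_{t-\frac12,x},\,Z_{t,x}).
\end{equation}

An initial condition is \textbf{standard} if $Z$ is fair and independent of $C_0$. In that case, $C$ is the SPCA with dynamics $p$.

\begin{definition}
An initial condition satisfies the \textbf{Local Past Hypothesis} if, for every region $F$, the distribution of $(C_{0,F},Z_{\mathbb N,F})$ is absolutely continuous with respect to the product of counting measure and $\Gamma^{\mathbb N\times F}$.
\end{definition}

Since $\cS^F$ is finite, this amounts to absolute continuity of $Z_{\mathbb N,F}$ alone. In particular, it holds whenever $Z$ is fair, no matter how $Z$ depends on $C_0$.

Now, imagine an observer who has recorded everything that happened in a region, and uses $p$ to predict its next state.

\begin{definition}
The \textbf{anomaly} of a region $F$ at time $t\in\mathbb N$, and its \textbf{anomaly rate}, are
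\[\Delta_t(F):=\kl{C_{t,F}\mid C_{<t,F}}{\prod_{x\in F}p(C_{t-\frac12,x},\,\cdot\,)},
\qquad
\overline\Delta(F):=\limsup_{N\rightarrow\infty}\frac1N\sum_{t=1}^N\Delta_t(F),\]
where $C_{<t,F}$ includes the half-integer times.
\end{definition}

The anomaly is the expected number of bits that our observer loses by trusting $p$. It vanishes under standard initial conditions. It also satisfies the following form of Shearer's inequality \cite{shearer}.

\begin{lemma}
\label{lem:shearer}
If the regions $A_i\subset F$ cover each cell at most $k$ times, then $\sum_i\Delta_t(A_i)\le k\,\Delta_t(F)$.
\end{lemma}

\begin{proof}
Order the cells of $F$, and let
\[\delta_x:=\kl{C_{t,x}\mid C_{<t,F},\,(C_{t,y})_{y\in F,\,y<x}}{p(C_{t-\frac12,x},\,\cdot\,)}\ge0.\]
The chain rule gives $\Delta_t(F)=\sum_{x\in F}\delta_x$. The corresponding terms for $A_i$ condition on fewer variables, so (D1) gives $\Delta_t(A_i)\le\sum_{x\in A_i}\delta_x$. Summing over $i$ completes the proof.
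\end{proof}

\subsection{The Anomaly Law}

An anomaly has three possible sources: bias in the region's own dice, knowledge that the region holds initially, and knowledge that crosses its boundary. The first is measured by the negentropy
\[J_N(F):=N|F|\log m-H(Z_{\le N,F}).\]

\begin{theorem}[Anomaly Law]
\label{thm:law}
For every geometry, rule, initial condition, region $F$, and $N\in\mathbb N$,
\[\sum_{t=1}^N\Delta_t(F)\le J_N(F)+|F|\log|\cS|+N\,\partial F.\]
Under the Local Past Hypothesis, $J_N(F)/N\rightarrow0$ as $N\rightarrow\infty$.
\end{theorem}

\begin{proof}
Let $B_t$ consist of the symbols $C_{t-\frac12,x,\tau}$ with $x\in F\setminus\tau(F)$. These are the ones that have just entered $F$, and $H(B_t)\le\partial F$. By \Cref{eq:dynamics}, the record $C_{<t,F}$ is a function of $I_t:=(C_{0,F},B_{\le t},Z_{<t,F})$. Applying (D1) and then (D2),
\[\Delta_t(F)\le\kl{Z_{t,F}\mid I_t}{\Gamma^F}=|F|\log m-H(Z_{t,F}\mid I_t).\]
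On the other hand, revealing the variables in the order $C_{0,F},B_1,Z_{1,F},B_2,Z_{2,F},\ldots$ shows that
\[H(Z_{\le N,F})\le H(C_{0,F})+\sum_{t=1}^NH(B_t)+\sum_{t=1}^NH(Z_{t,F}\mid I_t).\]
Together, these prove the inequality.

For the last claim, let $g_N\le m^{N|F|}$ be the density of $Z_{\le N,F}$ relative to fair dice. Then,
\[J_N(F)=\expect\log g_N\le\log N+\prob(g_N>N)\cdot N|F|\log m.\]
Under fair dice, the event $\{g_N>N\}$ has probability at most $1/N$. By absolute continuity, its probability under $\prob$ also tends to zero.
\end{proof}

To compare with \cite[Thm 4]{ebtekar}, we also want a conclusion in total variation. Consider the SPCA with dynamics $p$, restarted at the integer time $t$ from the actual distribution of $C_t$. Let $\varepsilon_t(A,b)$ be the total variation distance between this process and $C$, when both are restricted to the window $[t,t+b]\times A$.

\begin{corollary}
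\label{cor:upper}
On a Cayley geometry, fix a homogeneous initial condition that satisfies the Local Past Hypothesis. For every rule, cell $x$, region $A$, and $b\in\mathbb N$:
\begin{enumerate}
\item $\overline\Delta(\{x\})\le h$.
\item If the geometry is amenable, then $\overline\Delta(A)=0$ and, uniformly in the rule,
\begin{equation}
\label{eq:cesaro}
\lim_{N\rightarrow\infty}\frac1N\sum_{t=1}^N\varepsilon_t(A,b)=0.
\end{equation}
\item If the geometry is amenable, and $J_N(F)\le\kappa|F|$ for some constant $\kappa$ and all $N,F$, then $\sum_{t=1}^\infty\Delta_t(A)\le|A|(\kappa+\log|\cS|)$, and $\varepsilon_t(A,b)\rightarrow0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $n_F$ count the group elements $g$ with $gA\subset F$. These translates cover each cell at most $|A|$ times and, by homogeneity, they have equal anomalies. When $n_F>0$, \Cref{lem:shearer,thm:law} give
\begin{equation}
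\label{eq:master}
\sum_{t=1}^N\Delta_t(A)\le\frac{|A|}{n_F}\left(J_N(F)+|F|\log|\cS|+N\,\partial F\right).
\end{equation}
Hence, $\overline\Delta(A)\le|A|\,\partial F/n_F$. For a single cell we have $n_F=|F|$, which proves the first claim.

In the amenable case, choose a sequence of regions with $\partial_{\mathbf 1}F/|F|\rightarrow0$. Each $a\in A$ is a product of generators and their inverses, so $|F\setminus Fa^{-1}|/|F|\rightarrow0$. Since $n_F=|\bigcap_{a\in A}Fa^{-1}|$, it follows that $n_F/|F|\rightarrow1$, and thus $\overline\Delta(A)=0$. For the bound in the third claim, pass to the limit along this sequence in \Cref{eq:master} with $N$ fixed, and then let $N\rightarrow\infty$.

It remains to bound $\varepsilon_t$. Set $A_b:=A$ and $A_{j-1}:=\bigcup_\tau\tau^{-1}(A_j)$, and let $X_j:=C_{t+j,A_j}$. The variables $X_0,\ldots,X_b$ determine the window, and $X_{j-1}$ determines $C_{t+j-\frac12,A_j}$. The two processes agree on the distribution of $X_0$. Expand the KL divergence between their distributions of $(X_0,\ldots,X_b)$ by the chain rule. By (D1) and (D2), the $j$'th term is at most $\Delta_{t+j}(A_0)$. Pinsker's inequality now yields
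\[\varepsilon_t(A,b)^2\le\sum_{j=1}^b\Delta_{t+j}(A_0).\]
Both statements about $\varepsilon_t$ follow. The convergence in \Cref{eq:cesaro} is uniform because the right-hand side of \Cref{eq:master} does not involve the rule.
\end{proof}

\subsection{Why Averaging Is Necessary}

Even on a line, the time average in \Cref{eq:cesaro} cannot be removed. Let $\cX=\mathbb Z$, with one bit on the track $x\mapsto x+1$ and a trivial identity track. Take $T(s,r):=(s+r,r)$ over $\mathbb F_2$, so that $p$ replaces each bit by a coin flip.

Choose any times $0=t_0<t_1<\cdots$ whose gaps tend to infinity. Cut each diagonal $\{(t,x+t):\,t\in\mathbb N\}$ into pieces, according to the intervals $t_{i-1}<t\le t_i$. Independently on each piece, sample the dice uniformly subject to having even parity. Let $C_0$ be all zeros.

The dice on a proper subset of a piece are fair, and only finitely many pieces fit inside $\mathbb N\times F$. Therefore, this homogeneous initial condition has a bounded density on every region. Nonetheless, each bit is flipped an even number of times along each piece. The entire Universe returns to all zeros at every time $t_i$, so $\varepsilon_{t_i-1}(\{x\},1)\ge\frac12$.

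\section{Conspiracies}
\label{sec:conspiracy}

In the last example, the anomalies had to become rare. We now construct initial conditions whose anomalies persist. In all of them, $Z$ is exactly fair, so no statistical test on the dice alone reveals anything unusual.

\subsection{The Trivalent Tree}
\label{sec:tree}

Our first example is a relative of the Ornstein-Weiss map. Consider the Cayley geometry of $\langle a,b,c\mid a^2,b^2,c^2\rangle$, a tree with three edges at every cell. Put one bit on each moving track. At least $|F|+2$ edges leave any region $F$, with equality when $F$ is connected, so $h=1$.

Start with fair bits. In the evolution step, pass each bit to the next track in the cycle $a\rightarrow b\rightarrow c\rightarrow a$, so that it travels without ever backtracking. Let $Y_{t,x}$ be the parity of the three bits that meet at $(t,x)$.

We claim that $Y$ is fair over all of spacetime. Given a finite nonempty set $W$ of spacetime points, take a leaf $x$ of the smallest subtree containing their cells, and a point $(t,x)\in W$. At most one edge joins $x$ to the rest of that subtree. One of the three bits at $(t,x)$ neither arrives nor departs by this edge, so its path meets $W$ exactly once. Hence, $\sum_{w\in W}Y_w$ is a nonzero linear form in the initial bits, proving the claim.

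Now add a one-bit register $d$ on the identity track, and let the rule map the pair (register, die) by $(d,r)\mapsto(r+Y_{t,x},\,d)$. According to $p$, the register shows a new coin flip at every step. However, the initial condition $Z:=Y$ is homogeneous and has fair dice, and under it the register always shows zero. Thus, $\Delta_t(\{x\})=1=h$ at all times.

\subsection{Attaining the Cheeger Constant}

A general geometry offers no leaves to argue from. Instead, we mix the tracks by random matrices, and use \Cref{eq:spacetime} to show that linear dependencies are rare.

\begin{lemma}
\label{lem:network}
Let $V:=\bigoplus_\tau\mathbb F_2^{n_\tau}$, and let $k\in\mathbb N$ satisfy $\theta:=8|\cT|^2\,2^{k-h(n)}\le\frac12$. For $w\in\mathbb N\times\cX$ and $x\in\cX$, sample invertible linear maps $M_w:V\rightarrow V$, linear maps $G_w:V\rightarrow\mathbb F_2^k$, and vectors $u_{1,x}\in V$, all uniformly and independently. Define the later vectors by
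\[u_{\hat\tau(w),\tau}:=(M_wu_w)_\tau.\]
Then there exist random vectors $r_w\in\mathbb F_2^k$, such that the triples $(M_w,G_w,r_w)$ are fair, the joint distribution of all the variables is homogeneous, and $\prob(r_w\ne G_wu_w)\le2\theta$ for every $w$.
\end{lemma}

\begin{proof}
Treat linear forms as row vectors. Given finitely many nonzero forms $\eta_w$ on $\mathbb F_2^k$, a backward recursion in time produces finitely supported families of forms $\alpha_w,\beta_w$ on $V$, satisfying
\begin{align}
\label{eq:wire}
\beta_{w,\tau}&=\alpha_{\hat\tau(w),\tau},
\\\label{eq:vertex}
\alpha_w&=\beta_wM_w+\eta_wG_w.
\end{align}
Apply \Cref{eq:vertex} to $u_w$ and sum over $w$. By \Cref{eq:wire}, the sum telescopes to
\begin{equation}
\label{eq:telescope}
\sum_w\eta_wG_wu_w=\sum_x\alpha_{1,x}u_{1,x}.
\end{equation}

Call a finitely supported solution $(\alpha,\beta,\eta)$ a \textbf{relation} if $\alpha$ vanishes at time $1$. Its \textbf{support} is $W:=\{w:\,(\beta_w,\eta_w)\ne0\}$. Call a point \textbf{bad} if it lies in the support of some relation, and \textbf{good} otherwise. This classification depends only on the matrices.

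Condition on the matrices. By \Cref{eq:telescope}, every nontrivial combination of the readouts $G_wu_w$ at good points is a nonzero form in the initial vectors. Hence, these readouts are conditionally fair. Let $r_w:=G_wu_w$ at good points, and draw $r_w$ uniformly and independently at bad points. The triples are then fair, and the construction is homogeneous.

It remains to bound the probability of being bad. Join each $w$ to each $\hat\tau(w)$ by a wire, labeled with the common value in \Cref{eq:wire}. Since $\alpha$ vanishes outside $W$, a wire with a nonzero label has both ends in $W$. Therefore, restricting a relation to a connected component of its support gives another relation.

Fix a set $W$ of $s$ points, and let $d:=\dim V$. A candidate relation with support $W$ is specified by $\eta$ on $W$, together with the labels of the wires inside $W$. By \Cref{eq:spacetime}, the number of bits involved is
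\[ks+\sum_\tau n_\tau\left(s-|W\setminus\hat\tau(W)|\right)\le(k+d-h(n))\,s.\]
For a fixed candidate, consider \Cref{eq:vertex} at $w\in W$. If $\eta_w\ne0$, its right-hand side is uniform on all $2^d$ forms. Otherwise $\beta_w\ne0$, and it is uniform on the $2^d-1$ nonzero forms. In either case, the equation holds with probability at most $2^{1-d}$, independently for different $w$. Thus, $W$ supports a relation with probability at most $2^{(k+1-h(n))s}$.

Every connected set of size $s$ containing $w$ is the range of a walk of length $2(s-1)$ from $w$, so there are at most $(2|\cT|)^{2s}$ such sets. We conclude that $w$ is bad with probability at most $\sum_{s\ge1}\theta^s\le2\theta$.
\end{proof}

To turn this network into a single deterministic rule, we write the matrices on the dice. Sending symbols in long blocks makes the gap between $k$ and $h(n)$ negligible.

\begin{theorem}[Sharpness]
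\label{thm:sharp}
Fix any geometry, finite alphabets for its moving tracks, and $\varepsilon>0$. There exist finite sets $\cS_\id$ and $\cR$, a reversible rule, and a homogeneous initial condition with fair dice, such that
\[\liminf_{N\rightarrow\infty}\frac1N\sum_{t=1}^N\Delta_t(\{x\})\ge h-\varepsilon\qquad\forall x\in\cX.\]
Consequently, \Cref{eq:main} holds on every Cayley geometry.
\end{theorem}

\begin{proof}
We may assume $h>0$. Fix a large block length $b$. Let $n_\id:=0$. For each moving track, let $n_\tau:=\lfloor b\log|\cS_\tau|\rfloor$, and identify $\mathbb F_2^{n_\tau}$ with a subset of $\cS_\tau^b$. Since $|F\setminus\tau(F)|\le|F|$, rounding costs at most one per track: $h(n)\ge bh-|\cT|$. We apply \Cref{lem:network} with
\[k:=\left\lfloor h(n)-\log(16|\cT|^2b)\right\rfloor,\]
which is positive for large $b$ and makes $2\theta\le1/b$.

Let $\cR$ be the set of all triples $(M,G,r)$ as in the lemma. The identity track holds a clock modulo $b$, a register $d\in\mathbb F_2^k$, and a queue of $b-1$ symbols for each moving track. A track's \textbf{word} consists of its queue, followed by the symbol currently on the track. The rule has two stages:
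\begin{enumerate}
\item If the clock reads zero and the words form a vector $u\in V$, replace $(u,d,r)$ by $(Mu,\,r+Gu,\,d)$, leaving $M$ and $G$ unchanged. Otherwise, do nothing.
\item Put the first symbol of each word on its track, and the remaining symbols in its queue. Increment the clock.
\end{enumerate}
Both stages are bijective.

Start the clocks and registers at zero. Choose $C_0$ so that the words at time $\frac12$ are the vectors $u_{1,x}$; this is possible because the translation step is invertible. The first stage is active at the times $t_i:=1+(i-1)b$. Between consecutive active times, the second stage sends all $b$ symbols of each word, in order, to the next cell on its track. Let the die at $(t_i,x)$ be the lemma's triple at $(i,x)$, and let all other dice be fair and independent of the rest. This initial condition is homogeneous, with fair dice. By induction, the vector processed at $(t_i,x)$ is $u_{i,x}$.

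After an active step, the register is therefore zero with probability at least $1-1/b$. According to $p$, this event has probability $2^{-k}$. By (D2) and (D1), $\Delta_{t_i}(\{x\})$ is at least the KL divergence between the two corresponding Bernoulli distributions, so
\[\Delta_{t_i}(\{x\})\ge\left(1-\tfrac1b\right)k-1\ge bh-O(\log b).\]
One step in every $b$ is active, so taking $b$ large proves the bound. \Cref{cor:upper} supplies the reverse inequality in \Cref{eq:main}.
\end{proof}

Physically, this rule is a Maxwell's demon. It ejects the register's contents into a used die and, with high probability, receives zeros in return. It does so at every cell, forever, at a rate approaching $h$ bits per step.

\subsection{Disguising an Arbitrary History}

The demon of \Cref{thm:sharp} makes occasional mistakes, and it relies on the dice for its matrices. If we are willing to use larger alphabets, both features can be eliminated, on every nonamenable geometry.

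A \textbf{generator} consists of a finite set $V=\prod_\tau V_\tau$, a bijection $M$ of $V$, and a readout $G:V\rightarrow\cR$. Starting from a fair configuration $U\in V^\cX$, it alternates translation steps with cellwise applications of $M$. If $u_{t,x}$ denotes the contents of cell $x$ at time $t-\frac12$, the generator's output is $Y_{t,x}:=G(u_{t,x})$.

\begin{theorem}
\label{thm:generator}
For every nonamenable geometry and finite set $\cR$, there exist a generator and a constant $K$ such that:
\begin{enumerate}
\item The output $(Y_{t,x})_{(t,x)\in\mathbb N\times\cX}$ is fair.
\item For every region $F$ and $t_0\in\mathbb N$, the distribution of $(U_F,Y_{>t_0})$ is at most $2^{K|F|/t_0}$ times the uniform product measure. If $K|F|<t_0$, the two measures are equal.
\end{enumerate}
\end{theorem}

The proof is in \Cref{sec:appendix}. Here, we use the generator as a one-time pad. Identify $\cR$ with the integers modulo $m$. Given any rule $T$, enlarge the macroscopic alphabets to $\cS_\tau\times V_\tau$, and define
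\[T^*(s,v,r):=(s',M(v),r'),\quad\text{where }(s',r'):=T(s,\,r-G(v)).\]
This rule is reversible whenever $T$ is. Its transition matrix applies $p$ to the $\cS$-component and $M$ to the $V$-component. Thus, under a standard initial condition, the generator has no influence on the distribution of the original automaton.

\begin{theorem}[Disguise]
\label{thm:disguise}
On a nonamenable geometry, let $\nu$ be any initial condition for $T$, possibly singular. There is an initial condition $\nu^*$ for $T^*$, homogeneous if $\nu$ is, such that:
\begin{enumerate}
\item The dice are fair, so the Local Past Hypothesis holds.
\item The history of the $\cS$-component is distributed exactly as under $(T,\nu)$. The $V$-component is independent of it, and is fair at each fixed time.
\item Suppose that under $\nu$, the dice up to time $t_0\in\mathbb N$ are fair and independent of all other initial variables. Let $\nu_\mathrm{std}$ be the standard initial condition with the same macroscopic marginal as $\nu^*$. Then, on every region $F$, we have $\nu^*\le2^{K|F|/t_0}\,\nu_\mathrm{std}$. If $K|F|<t_0$, the two coincide on $F$.
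\end{enumerate}
\end{theorem}

\begin{proof}
Sample $(C_0,E)$ from $\nu$, and a fair configuration $U$ independently. Let $\nu^*$ have macrostate $(C_0,U)$ and dice $Z:=E+Y$. By \Cref{thm:generator}, $Z$ is fair, even conditionally on $(C_0,E)$. Since $T^*$ subtracts $Y$ again, the $\cS$-component is driven by the dice $E$. The $V$-component depends only on $U$, and both kinds of step preserve its fairness.

For the last claim, condition on $(C_0,E_{>t_0})$. Then $(U_F,Z_{>t_0})$ is a translate of $(U_F,Y_{>t_0})$, so it satisfies the second part of \Cref{thm:generator}. Meanwhile, the summand $E_{\le t_0}$ makes $Z_{\le t_0}$ fair and independent of $(C_0,U,E_{>t_0})$. Averaging over the conditioning finishes the proof.
\end{proof}

\section{Applications}
\label{sec:apps}

\subsection{A Universe Without Heat Death}

On any nonamenable geometry, let $\cS$ be a single bit on the identity track, and let $T(s,r):=(r,s)$. Under a standard initial condition, these bits reach equilibrium after one step. Instead, fix $t_0\in\mathbb N$, and let $\nu$ have fair dice up to time $t_0$. After that, let all the dice be zero at odd times. At each even time, let them all equal one fresh coin flip, shared by the whole Universe. Now apply \Cref{thm:disguise}.

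At every odd time after $t_0$, the evolution step lowers each cell's macroscopic entropy by one bit. At the following step, the mutual information between any two distinct cells rises from zero to one bit, however far apart they are. These counts include the $V$-component. The transition matrix is doubly stochastic, and nothing crosses a cell boundary during an evolution step. Hence, the conclusions of the Resource and Memory Laws \cite[Thms 8 and 9]{ebtekar} both fail, at half of all late times. This does not contradict those laws, which assume a standard initial condition. It shows that they have no asymptotic extension to the Local Past Hypothesis on these geometries.

Since $\varepsilon_t(\{x\},1)\ge\frac12$ for every even $t\ge t_0$, we also obtain a converse to \Cref{cor:upper}.

\begin{corollary}
A Cayley geometry is amenable iff \Cref{eq:cesaro} holds for all windows, all finite alphabets and dice, all reversible rules, and all homogeneous initial conditions satisfying the Local Past Hypothesis.
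\end{corollary}

One might hope to exclude such Universes by demanding that the initial condition be nearly standard. Neither of the obvious demands succeeds. With the rule $T^*$ held fixed, taking $t_0$ large makes the initial condition exactly standard on all regions up to any prescribed size. On every other region, its KL divergence from the standard one is at most $K/t_0$ bits per cell. By contrast, on an amenable Cayley geometry, \Cref{cor:upper} shows that a bounded divergence per cell buys only a bounded total anomaly per cell.

\subsection{Arrows of Time Without a Continuum}

The automata of \cite{ebtekar} store infinitely many digits in each cell, so that the supply of dice never runs out. Our generator shows that, on a nonamenable geometry, a finite supply can last forever.

Say that a stochastic matrix $p$ on $\cS$ has a \textbf{finite presentation} if there are a finite set $V=\prod_\tau V_\tau$ and a bijection of $\cS\times V$ with the following property. Run the partitioned automaton that has this bijection as its evolution step, without any dice. Whenever the $V$-component starts out fair and independent of the $\cS$-component, the latter must be the SPCA with dynamics $p$.

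\begin{corollary}
A stochastic matrix $p$ on a finite set $\cS$ has a finite presentation iff either (1) it is a permutation matrix, or (2) it is doubly stochastic with rational entries, and the geometry is nonamenable.
\end{corollary}

\begin{proof}
A permutation presents itself. In case (2), the Birkhoff-von Neumann theorem writes $p$ as the uniform average of a finite list of permutations $(f_r)_{r\in\cR}$; see \cite[Thm 2]{ebtekar}. By \Cref{thm:generator}, the bijection $(s,v)\mapsto(f_{G(v)}(s),M(v))$ is a finite presentation.

Conversely, in any finite presentation, $p(s,s')$ is the fraction of $v\in V$ for which $(s,v)$ maps into $\{s'\}\times V$. Thus, $p$ is rational and doubly stochastic. Let $\overline H$ be the average entropy of its rows, and start the $\cS$-component from a fair configuration. By the Markov property, the history of a region $F$ up to time $N$ has entropy at least $N|F|\overline H$. That history is determined by the initial contents of $F$ and the symbols that enter it, so
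\[N|F|\overline H\le|F|\log|\cS\times V|+N\,\partial_cF,
\quad\text{where }c_\tau:=\log|\cS_\tau\times V_\tau|.\]
Hence, $\overline H\le h(c)$. On an amenable geometry this forces $\overline H=0$, making $p$ a permutation matrix.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For homogeneous automata with finite alphabets on Cayley graphs, the extent to which a locally absolutely continuous initial condition can defy Markovian dynamics is a geometric quantity. The worst-case anomaly rate of a cell is exactly the Cheeger constant. On amenable graphs, Ebtekar's theorem survives after averaging over time. On all the others, some reversible rules admit permanent violations of the second law. There, a Past Hypothesis that works for every rule must constrain correlations between distant regions more strongly.

Several questions remain. The supremum in \Cref{eq:main} is attained in the example of \Cref{sec:tree}, but we do not know whether it is always attained. We made no attempt to economize on the generator's alphabets, and it would be interesting to know whether an error-free generator can approach the Cheeger rate on every geometry. Finally, the anomaly conditions only on a finite region's own history. Future work might seek a local hypothesis that restores the Markov property relative to the entire past light cone.

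\appendix

\section{Proof of Theorem 3}
\label{sec:appendix}

Let's first describe the strategy. On the tree, the outputs were independent because every finite set of spacetime points was met exactly once by some traveling bit. In a general geometry, a bit on a periodic route may keep returning. We therefore send particles along \emph{all} routes of a fixed length, and read them only at widely spaced stops. Nonamenability ensures that many of them stop only once in any given set. When a particle completes its route, we refresh it reversibly, by adding a combination of the other particles in its cell.

We begin with the easy direction of Kesten's criterion \cite{kesten}, proved here because our geometries need not be groups.

\begin{lemma}
\label{lem:kesten}
On a nonamenable geometry, the operator $(Pg)(w):=\frac1{|\cT|}\sum_\tau g(\hat\tau(w))$ on $\ell^2(\mathbb Z\times\cX)$ has norm less than one.
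\end{lemma}

\begin{proof}
$P$ is the tensor product of a time shift with the operator $P_0g:=\frac1{|\cT|}\sum_\tau g\circ\tau$ on $\ell^2(\cX)$. It suffices to bound $\lVert P_0g\rVert_2$ for finitely supported $g\ge0$ of unit norm. Applying \Cref{eq:coarea} to $g^2$, and then the Cauchy-Schwarz inequality,
\[h(\mathbf 1)\le\sum_\tau\lVert g^2-g^2\circ\tau\rVert_1\le2\sum_\tau\lVert g-g\circ\tau\rVert_2.\]
Thus, some moving track has $\lVert g-g\circ\tau\rVert_2\ge\gamma:=h(\mathbf 1)/(2|\cT|)>0$. By the parallelogram law, $\lVert g+g\circ\tau\rVert_2\le\sqrt{4-\gamma^2}$. Pairing this track with $\id$ yields
\[\lVert P_0g\rVert_2\le\frac{|\cT|-2+\sqrt{4-\gamma^2}}{|\cT|}<1.\qedhere\]
\end{proof}

It suffices to construct the generator when $m=|\cR|$ is prime. For general $m$, we run independent generators for its prime factors side by side, and add their constants $K$.

Choose $\ell\in\mathbb N$ with $\lVert P\rVert^\ell\le\frac15$. Let $L:=5\ell$ and $n:=|\cT|^L$, and number the \textbf{routes} $\omega\in\cT^L$ by $i(\omega)\in\{1,\ldots,n\}$. Let $q\ge4n$ be a power of $m$. Each cell has $nL$ \textbf{registers} $(\omega,j)$, with $1\le j\le L$. The register $(\omega,j)$ holds an element of $\mathbb F_q$ and lies on the track $\omega_j$. This defines $V=\prod_\tau V_\tau$.

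A register is \textbf{exposed} if $j\in\{\ell,2\ell,3\ell,4\ell\}$. Assign distinct elements $a_\rho\in\mathbb F_q$ to the $4n$ exposed registers $\rho$ and, with the convention $0^0=1$, let
\[\Sigma_i(v):=\sum_{\rho\text{ exposed}}a_\rho^i\,v_\rho\qquad(0\le i\le n).\]
Define $M$ by
\begin{align*}
(Mv)_{\omega,j+1}&:=v_{\omega,j}\qquad(1\le j<L),
\\(Mv)_{\omega,1}&:=v_{\omega,L}+\Sigma_{i(\omega)}(v).
\end{align*}
This map is invertible: the first line recovers all registers with $j<L$, including the exposed ones, after which the second line recovers the rest. The readout $G$ is $\Sigma_0$, followed by a surjective additive map $\mathbb F_q\rightarrow\mathbb F_m$. The latter preserves uniformity, so it is enough to prove the theorem with $\Sigma_0(u_w)$ in place of $Y_w$.

A \textbf{particle} is a pair $(\omega,w_0)$, whose \textbf{birthplace} $w_0\in\mathbb Z\times\cX$ has time at least $1-L$. It visits the points $w_j:=\hat\omega_j(w_{j-1})$, for $1\le j\le L$. Whenever $w_j$ has positive time, the particle occupies register $(\omega,j)$ of $u_{w_j}$, and it carries the same value $z_{\omega,w_0}$ throughout. Its six \textbf{stops} are $w_0,w_\ell,\ldots,w_{5\ell}$. Particles born at times $\le0$ are \textbf{primordial}; their values are precisely the entries of $U$.

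For the moment, regard all the particle values as free variables, so that each register of each $u_w$ names one variable. For $w\in\mathbb N\times\cX$, define the linear forms
\begin{align*}
Q_{w,0}&:=\Sigma_0(u_w),
\\Q_{w,i(\omega)}&:=\Sigma_{i(\omega)}(u_w)+(u_w)_{\omega,L}-z_{\omega,w}.
\end{align*}
On an actual trajectory, $Q_{w,0}$ is the output, and $Q_{w,i}=0$ for $i\ge1$. For finitely supported coefficients $\lambda=(\lambda_{w,i})$, let
\[Q(\lambda):=\sum_{w,i}\lambda_{w,i}Q_{w,i},
\qquad W(\lambda):=\{w:\,\lambda_{w,i}\ne0\text{ for some }i\}.\]

\begin{lemma}
\label{lem:weight}
At least $n\,|W(\lambda)|$ particles have nonzero coefficients in $Q(\lambda)$.
\end{lemma}

\begin{proof}
Write $W:=W(\lambda)$. A particle is determined by its route and any one of its numbered stops. Hence, for distinct $e,e'\in\{0,\ldots,5\}$, the number of particles with both $w_{e\ell}$ and $w_{e'\ell}$ in $W$ is at most
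\[n\,\langle\mathbf 1_W,\,P^{|e-e'|\ell}\,\mathbf 1_W\rangle\le5^{-|e-e'|}\,n|W|.\]
For fixed $e$, these bounds sum over $e'\ne e$ to at most $\frac12n|W|$. For each $e\in\{1,2,3,4\}$, exactly $n|W|$ particles have $w_{e\ell}\in W$, so at least half of them have no other stop in $W$. Altogether, at least $2n|W|$ particles have exactly one stop in $W$, and are exposed at that stop.

A particle's variable occurs only in the forms at its stops. If its only stop in $W$ is $w$, where it occupies the exposed register $\rho$, then its coefficient in $Q(\lambda)$ is $\sum_{i=0}^n\lambda_{w,i}a_\rho^i$. This is a nonzero polynomial of degree at most $n$, evaluated at $a_\rho$. For each $w\in W$, it vanishes for at most $n$ choices of $\rho$. That leaves at least $2n|W|-n|W|$ nonzero coefficients.
\end{proof}

\begin{proof}[Proof of \Cref{thm:generator}]
Consider any finite combination of outputs $\sum_w\lambda_{w,0}Q_{w,0}$. The form $Q_{w,i(\omega)}$ contains $z_{\omega,w}$ with coefficient $-1$, and otherwise involves only particles born earlier. Working backward in time, we can therefore choose finitely many coefficients $\lambda_{w,i}$, with $i\ge1$, so that $Q(\lambda)$ involves only primordial particles. Then $Q(\lambda)$ is the expression of our combination as a linear form in $U$. By \Cref{lem:weight}, it is nonzero whenever the combination is nontrivial. Thus, the outputs are fair.

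For the second claim, let $\Lambda$ be the vector space of finitely supported $\lambda$ such that $\lambda_{w,0}=0$ at all times $\le t_0$, and $Q(\lambda)$ involves only the $nL|F|$ primordial particles that make up $U_F$. By the previous paragraph, every linear dependency among $U_F$ and the outputs after time $t_0$ arises from an element of $\Lambda$. Let $d:=\dim\Lambda$. Any finite subfamily of these variables is then uniform on a subspace of codimension at most $d$. It follows that their joint distribution is at most $q^d$ times the uniform product measure, on cylinder sets and hence on all measurable sets.

It remains to bound $d$. By \Cref{lem:weight}, $Q$ is injective, so $d\le nL|F|$. The same lemma gives
\begin{equation}
\label{eq:support}
|W(\lambda)|\le L|F|\qquad\forall\lambda\in\Lambda.
\end{equation}

Consider the time slabs $(kL,\,(k+1)L]$, for $0\le k<\lfloor t_0/L\rfloor$. We claim that an element $\lambda\in\Lambda$ that vanishes on one such slab must be zero. Split it into the parts $\lambda^-$ before the slab and $\lambda^+$ after the slab. The form $Q(\lambda^-)$ involves only particles born at times $\le kL$, whereas $Q(\lambda^+)$ involves only particles born at times $>kL$. The latter are not primordial, so $Q(\lambda^+)=0$, and hence $\lambda^+=0$. Now $\lambda_{w,0}=0$ everywhere, so $Q(\lambda)$ vanishes on every trajectory. Since the primordial values can be chosen freely, $Q(\lambda)=0$, and the claim follows.

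Thus, restriction to each slab is injective on $\Lambda$. Each point of a slab contributes at most $n$ coordinates, so every slab has at least $d/n$ points at which some element of $\Lambda$ is nonzero. A uniformly random element of $\Lambda$ is nonzero at each such point with probability at least $\frac12$. Taking expectations in \Cref{eq:support},
\[\left\lfloor\frac{t_0}L\right\rfloor\frac d{2n}\le L|F|.\]
For $t_0\ge L$, this gives $d\le4nL^2|F|/t_0$. For $t_0<L$, the same bound follows from $d\le nL|F|$. Setting $K:=4nL^2\log q$, we conclude that $q^d\le2^{K|F|/t_0}$. Finally, if $K|F|<t_0$, then $q^d<2$, so $d=0$ and the two measures are equal.
\end{proof}

\end{document}
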